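\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cB{\mathcal{B}}
\def\fR{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\allowdisplaybreaks

\begin{document}

\title{\bf The Exact Minimax Gain from Borrowing Partially Comparable External Controls in Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selective borrowing presumes that a pool of external controls (ECs) contains patients comparable to those in a randomized controlled trial (RCT), without knowing which ones they are. We determine how much precision this premise can deliver. Consider an RCT with $n$ patients and a linear outcome model in $d$ independent covariates, together with $N$ ECs, of which a fraction $\alpha$ are comparable and the others are arbitrary. For fixed $d$ and $\alpha<1$, no borrowing rule improves the worst-case first-order variance. When $d$ is at least proportional to $n$, the gain can be large, and we obtain the minimax mean squared error for the treatment effect with its exact constant. For Gaussian errors and every fixed $\alpha\in(0,1)$, it equals the efficiency bound multiplied by
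\[
1+\{1+o(1)\}\frac{\pi(1-\alpha)^2}{4\alpha^2\log(N/d)}.
\]
When $\alpha$ may vanish, the efficiency bound is attainable if and only if $\alpha^2\log(N/d)\to\infty$, and the ECs give no first-order gain below an explicit threshold. The result covers unknown non-Gaussian distributions and ECs that are comparable only after outcome calibration. The optimal estimator uses a new influence score to reduce the ECs to a list of outcome models, from which the RCT selects one. It remains unbiased when all modeling assumptions fail.
\end{abstract}

\section{Introduction}

A randomized controlled trial (RCT) identifies the average treatment effect (ATE), but a small trial estimates it imprecisely. Registries and earlier studies offer many more untreated patients. These external controls (ECs) improve precision if they are exchangeable with the RCT controls \citep{li2023}. A more credible premise is that only some of them are, and recent methods therefore assess ECs one at a time \citep{gao2025,zhu2025,yang2026}.

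Our starting point is the proposal of \citet{yang2026}. They specify a model for the outcomes of RCT controls and leave the distribution of the ECs unspecified, outliers included. Each EC is scored by its influence on the fitted model, and the number borrowed is chosen by estimated mean squared error (MSE). Systematic differences are removed beforehand by outcome calibration. Their theory compares the selected subset with other subsets from the same ranking. It leaves open how small the MSE can be made by any method.

\emph{This article determines that MSE in the linear model. Doing so requires (a) extracting all usable information about the outcome model from a pool in which most patients may be non-comparable, and (b) finding the exact value of this information for the ATE.}

\emph{For goal (a)}, we measure the influence of an EC on a weighted collection of outcome models. Updating the weights yields a list of coefficient vectors. Suppose that a fraction $\alpha$ of the $N$ ECs are comparable, with $d$ covariates and an error density $f$ whose mode is zero. Then one vector in the list is within $\{1+o(1)\}\rho_\cE$ of their true coefficient vector, where
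\begin{equation}\label{eq-rho}
\rho_\cE=\frac{1-\alpha}{2\alpha f(0)\sqrt{2\log(N/d)}}.
\end{equation}
The list is short enough to be searched with a negligible share of the RCT.

\emph{For goal (b)}, we prove a matching lower bound over all estimators of the ATE. When $d$ is at least proportional to the trial size, the ECs are worth asymptotically as much as being told a ball of radius $\rho_\cE$ that contains the coefficient vector. Our contributions are the following.
\begin{itemize}
\item We derive the exact asymptotic minimax MSE under partial comparability, including the constant of the second-order term for every fixed $\alpha$ (Theorem \ref{thm-main}).
\item We construct a list attaining the radius \eqref{eq-rho}, without knowledge of $\alpha$, $f$, or the covariate distribution (Theorem \ref{thm-list}). This also gives the exact minimax risk of linear regression from a small trusted sample and a large contaminated one (Corollary \ref{cor-beta}).
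\item We show that calibration over a bias class of moderate complexity leaves the minimax MSE unchanged, and that the optimal estimator is unbiased under randomization alone (Proposition \ref{prop-valid}).
\end{itemize}

\section{Related Work}

Borrowing historical controls dates back to \citet{pocock1976}. Three lines of later work bear on our results.

\textbf{Selective Borrowing}: Individual ECs have been selected by penalized bias estimates \citep{gao2025}, conformal $p$-values \citep{zhu2025}, and influence scores \citep{yang2026}. Unknown bias is known to limit what can be gained uniformly \citep{kopp2020,chen2021}, and Proposition \ref{prop-floor} is a simple result of this kind. \citet{armstrong2025} and \citet{yao2026} optimize the trade-off when the bias is of the order of the sampling error. Here the non-comparable ECs can be arbitrarily biased and can form the majority.

\textbf{Prognostic Adjustment}: An outcome model trained on external data can serve as a covariate without compromising randomization \citep{schuler2022,gagnon2023}. Full efficiency then requires the trained model to be consistent for the RCT controls, which contamination prevents for ordinary regression. Our final step is a leave-one-out adjustment as in \citet{wu2018}. The risk of ridge regression in proportional dimension and its use in experiments were studied by \citet{dicker2016} and \citet{wager2016}.

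\textbf{Robust and Semi-Verified Learning}: With a small fraction $\epsilon=1-\alpha$ of arbitrary observations, the minimax error for regression coefficients is of order $\sqrt{d/N}+\epsilon$ \citep{gao2020}. \citet{charikar2017} proposed producing a list and choosing from it with trusted data, and \citet{karmalkar2019} studied such lists for regression. \citet{chen2025} showed that longer lists give arbitrarily high accuracy for Gaussian means, provided the sample is sufficiently large.

The closest result is due to \citet{diakonikolas2026}. For small $\epsilon$, Gaussian errors, and \emph{uncontaminated} Gaussian covariates, they obtain the rate $\sqrt{d/N}+\epsilon/\sqrt{\log(N\epsilon^2/d+e)}$ up to constants, without trusted data. They identify extreme covariate projections as the source of information, and their lower bound uses an envelope of shifted error densities, as ours does. We show that a small trusted sample removes the need for uncontaminated covariates. We also cover every fixed $\alpha\in(0,1)$ and $\alpha\to0$, allow non-Gaussian distributions, and determine the constant for both the coefficients and the ATE. To our knowledge, neither constant was previously known.

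Our construction uses multiplicative weights \citep{cesa2006}. Arranging that no observation can increase the total weight is an idea from defensive forecasting \citep{vovk2005}, also used for robust estimation by \citet{appel2025}. Lemma \ref{lem-cells} is an elementary relative of the measure decompositions of \citet{austin2018} and \citet{eldan2020}.

Section \ref{sec-setup} defines the problem, and Section \ref{sec-motivation} locates the possible gain. Sections \ref{sec-list} and \ref{sec-ate} address goals (a) and (b). Section \ref{sec-examples} gives examples, and Section \ref{sec-conclusion} discusses limitations. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec-setup}

\subsection{Notation and Setup}

Fix $p,\bar\alpha\in(0,1)$, $\sigma,B>0$, and $K\ge2$. Fix also an absolutely continuous unimodal density $f$ with mode zero and finite Fisher information $I(f)=\int f'^2/f$. Positive constants $C,c_0$ depend only on these quantities and may change between lines. We write $\|\cdot\|$ for the Euclidean norm and $[z]_t=\max\{-t,\min(z,t)\}$.

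A random vector is \emph{regular} if its coordinates $V_l$ are independent and satisfy $\E V_l=0$, $\E V_l^2=1$, and $\E\exp(V_l^2/K^2)\le2$. The coordinates may have different unknown distributions, discrete or continuous.

The RCT data are $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^d$, $A\in\{0,1\}$, and $Y=Y(A)$. The estimand is $\tau=\E\{Y(1)-Y(0)\}$. The ECs are covariate--outcome pairs $Z_1,\dots,Z_N$, independent of the RCT data.

\begin{assumption}[RCT data]\label{as-rct}
(a) $A$ is independent of $\{X,Y(0),Y(1)\}$, and $\P(A=1)=p$.

(b) $Y(a)=\mu+\tau a+\beta^\top X+\sigma\varepsilon$, where $(X,\varepsilon)$ is regular and $|\mu|,|\tau|,\|\beta\|\le B$.
\end{assumption}

Let $\cB$ be a known subset of $\{b:\|b\|\le2B\}$ containing zero. It specifies the differences in slope that outcome calibration is intended to remove.

\begin{assumption}[Partial comparability]\label{as-ec}
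(a) Under a distribution $P_\cE$, we have $Y=\mu_\cE+\beta_\cE^\top X+\xi$, where $X$ is regular, $\xi\sim f$ is independent of $X$, $|\mu_\cE|,\|\beta_\cE\|\le B$, and $\beta_\cE-\beta\in\cB$.

(b) There are nonrandom $\alpha_j\in[0,1]$ with $\sum_j\alpha_j\ge\alpha N$ such that
\[
\P(Z_j\in\cdot\mid Z_1,\dots,Z_{j-1})\ge\alpha_jP_\cE(\cdot),\qquad j=1,\dots,N.
\]
\end{assumption}

Taking $\alpha_j\in\{0,1\}$ gives an unknown subset of comparable ECs. Taking $\alpha_j=\alpha$ includes the mixture $\alpha P_\cE+(1-\alpha)P'$ with arbitrary $P'$. Both the covariates and the outcomes of non-comparable ECs are unrestricted. They may depend on the true parameters and on earlier ECs. Even comparable ECs may differ from RCT controls in intercept, error distribution, and marginal covariate distributions.

Our object of study is the minimax MSE
\[
\fR=\inf_{\hat\tau}\ \sup\ \E(\hat\tau-\tau)^2.
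\]
The infimum is over all functions of both datasets, and the supremum is over all distributions satisfying Assumptions \ref{as-rct} and \ref{as-ec}.

\subsection{Estimation Based Only on RCT Data}

If $\beta$ were known, the RCT would give variance $\sigma^2/\{np(1-p)\}$ to first order. We call this the \emph{efficiency bound}. For fixed $d$, it is the asymptotic variance of the augmented inverse probability weighting estimator.

When $d/n\to\gamma\in(0,\infty]$, not knowing $\beta$ has a first-order cost. For $\lambda\ge0$, let $g_\gamma(\lambda)$ be the unique solution in $[0,1]$ of
\begin{equation}\label{eq-g}
g+\frac{\lambda g}{\gamma(1+\lambda g)}=1,
\qquad\text{and put}\qquad Q_\gamma(r)=r^2g_\gamma(r^2/\sigma^2).
\end{equation}
The function $g_\gamma$ is smooth and nonincreasing, and $Q_\gamma$ is strictly increasing. Moreover, $Q_\infty(r)=r^2$, and $Q_\gamma(r)\sim r^2$ as $r\to0$. The quantity $Q_\gamma(r)$ is the limiting excess prediction error of optimally tuned ridge regression with a signal of norm $r$ \citep{dicker2016}. As Example \ref{ex-phase} will confirm, the RCT-only minimax MSE is asymptotically $\{\sigma^2+Q_\gamma(B)\}/\{np(1-p)\}$.

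\section{Motivation}\label{sec-motivation}

ECs might help by enlarging the control arm or by improving the outcome model. The first route gives no uniform gain. Define
\begin{equation}\label{eq-envelope}
T=\frac{1-\alpha}{2\alpha f(0)},\qquad \bar f(y)=\alpha f(y-[y]_T)=\alpha\max_{|z|\le T}f(y-z).
\end{equation}
Since $\int\bar f=\alpha\{1+2Tf(0)\}=1$, this is a density. Residuals drawn from $\bar f$ are compatible with every shift in $[-T,T]$ of the comparable component.

\begin{proposition}\label{prop-floor}
For all $n,N,d$ and $\alpha\in(0,1)$,
\[
\fR\ge\left\{\frac{np(1-p)}{\sigma^2}+\frac{2\pi^2}{\min(B,T)^2}\right\}^{-1}.
\]
\end{proposition}

Thus no method improves on the efficiency bound to first order once $(1-\alpha)\sqrt n\to\infty$. In particular, the gain that \citet[Lemma 3]{yang2026} establish for an exchangeable subset cannot be delivered uniformly by a subset chosen from the data.

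What remains available is the term $Q_\gamma(B)$, which can be many times $\sigma^2$. The density \eqref{eq-envelope} suggests how much of it can be removed. If a working coefficient vector $c$ is at distance $r$ from the truth, non-comparable ECs can conceal the error wherever $|(\beta_\cE-c)^\top X|\le T$. For Gaussian covariates, roughly $N\exp\{-T^2/(2r^2)\}$ ECs lie outside this region. Equating this number to $d$ gives $r=\rho_\cE$.

This calculation is only a heuristic. The informative ECs are extreme in an unknown direction, and outliers can imitate them in other directions. They also have large residuals under the working model, so a rule that favors small influence tends to discard them. The next section gives a score that makes use of them.

\section{Influence-Based Reduction of the ECs}\label{sec-list}

Let $L=\log(N/d)$, which is assumed sufficiently large, and set
\[
t=(2L-20\log L)^{1/2},\qquad h=L^{-2},\qquad \eta=L^3d/N,\qquad \kappa=3L^{26}\log N.
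\]
Let $\Theta$ be the product of $L^{-5}$-nets of $[-B,B]$ and of $\{b:\|b\|\le B\}$, chosen with $\log|\Theta|\le Cd\log L$. An element $\theta=(m,b)$ represents the outcome model $m+b^\top x$. We maintain positive weights $w(\theta)$ of total mass at most one.

\subsection{Quantifying the Influence of an EC}

We first group the models into cells. For nonempty $S\subseteq\Theta$, let $c(S)$ and $\rad(S)$ be the center and radius of the smallest ball containing its slope vectors. Starting with $U=\Theta$, choose a nonempty $S\subseteq U$ maximizing
\begin{equation}\label{eq-peel}
\log w(S)-\kappa\rad(S)^2,
\end{equation}
with ties broken by a fixed rule. Form the cell $D=\{(m,b)\in S:\|b-c(S)\|_\infty\le L^{-13}\}$ with center $c(S)$. Remove $D$ from $U$, and repeat until $U$ is empty.

\begin{lemma}\label{lem-cells}
This procedure partitions $\Theta$ into at most $1+2e^{\kappa B^2}\log\{1/\min_\theta w(\theta)\}$ cells. For each cell $D$, its center satisfies $\|c\|\le B$, and for every unit vector $v$,
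\[
w\{(m,b)\in D:|v^\top(b-c)|>L^{-13}\}\le4N^{-3}w(D).
\]
\end{lemma}

Thus the deviations from the center of a cell have small coordinates, and almost all of them are nearly orthogonal to any given direction.

Let $\phi_h$ be the $N(0,h^2)$ density, and define
\[
k(z,s)=\phi_h(z-s)/\phi_1(z).
\]
For $\theta=(m,b)$ in a cell $D$ with center $c$, put $a=\|b-c\|$. Set $\ell_\theta=0$ if $a<1/L$, and otherwise set
\[
\ell_\theta(x,y)=k\left(\frac{(b-c)^\top x}{a},\ \left[\frac{y-m-c^\top x}{a}\right]_t\right).
\]
This quantity is large when $\theta$ predicts an unusually large departure from the center of its cell and the outcome confirms it. The \emph{influence score} of an EC $z$ on $\theta$ is
\begin{equation}\label{eq-score}
H_\theta(z)=\frac{\ell_\theta(z)}{\bar\ell_D(z)+1/L},\qquad
\bar\ell_D(z)=\sum_{\theta'\in D}\frac{w(\theta')}{w(D)}\ell_{\theta'}(z).
\end{equation}
The normalization protects against outliers, because for every $z$,
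\begin{equation}\label{eq-budget}
\sum_\theta w(\theta)H_\theta(z)\le\sum_\theta w(\theta).
\end{equation}
Comparable ECs nevertheless favor the true model. Fix $\theta^\circ=(m^\circ,b^\circ)\in\Theta$ with $|m^\circ-\mu_\cE|\le L^{-5}$ and $\|b^\circ-\beta_\cE\|\le L^{-5}$.

\begin{lemma}\label{lem-score}
Let $c$ be the center of the cell containing $\theta^\circ$, and suppose $a=\|b^\circ-c\|\ge1/L$. Under Assumption \ref{as-ec}(a),
\[
\E_{P_\cE}H_{\theta^\circ}(Z)\ge1+2atf(0)-\epsilon_L,\qquad
\epsilon_L=\int_{|y|>t}f(y)\,dy+CL^{-1/2}.
\]
\end{lemma}

\subsection{Constructing a List of Outcome Models}

The scores are nonnegative. The true model therefore gains weight on average as long as $\alpha\{1+2atf(0)\}$ exceeds one, which is asymptotically the condition $a>\rho_\cE$. Its weight is bounded, so at some step its center must be close to it. Algorithm \ref{alg-list} records every center.

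\begin{algorithm}[h]
\caption{Influence-Based List Construction}\label{alg-list}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The ECs $Z_1,\dots,Z_N$ and the bound $B$. Set $w_0(\theta)=1/|\Theta|$ and $\cL=\emptyset$.
\FOR{$j=1,\dots,N$}
\STATE \textbf{Step 1:} Partition $\Theta$ using $w_{j-1}$, and add the cell centers to $\cL$.
\STATE \textbf{Step 2:} Compute \eqref{eq-score}, and set $w_j(\theta)=w_{j-1}(\theta)\{1-\eta+\eta H_\theta(Z_j)\}$.
\ENDFOR
\STATE \textbf{Return:} The list $\cL$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of the list]\label{thm-list}
Let Assumption \ref{as-ec} hold with $0<\alpha\le\bar\alpha$. For every $\delta>0$ there is $L_0$, not depending on $d$ or $\alpha$, such that whenever $L\ge L_0$,
\[
\log|\cL|\le C(\log N)^{27},\qquad
\P\Bigl\{\min_{c\in\cL}\|c-\beta_\cE\|\le(1+\delta)\rho_\cE\Bigr\}\ge1-e^{-d}.
\]
\end{theorem}

\section{Calibrated Estimation and the Minimax MSE}\label{sec-ate}

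\subsection{Outcome Calibration and Estimation}

Let $\cB_n$ be a $1/n$-net of $\cB$, and let $\mathcal G$ be a $1/n$-net of $[-B,B]$ with at most $Cn$ points. The calibrated list is
\[
\cL^+=\{c-c':c\in\cL,\ c'\in\cB_n\}\cup\{0\}.
\]
Including zero allows the RCT to reject the ECs altogether. Algorithm \ref{alg-ate} selects from this list and adjusts for the remaining signal by ridge regression. Write $\omega_i=(A_i-p)/\{p(1-p)\}$.

\begin{algorithm}[h]
\caption{Calibrated Estimation of the ATE}\label{alg-ate}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The RCT data, the list $\cL^+$, and $\lambda\ge0$. The first $n_0=\lceil\sqrt n\rceil$ patients form a pilot sample. Index the other $n_1=n-n_0$ patients by $\mathcal I$.
\STATE \textbf{Stage 1:} Let $(\hat\mu,\tilde\tau,\hat c)$ minimize $\sum_{i\le n_0}(Y_i-m-\tau'A_i-c^\top X_i)^2$ over $(m,\tau',c)\in\mathcal G^2\times\cL^+$.
\STATE \textbf{Stage 2:} For $i\in\mathcal I$, put $r_i=Y_i-\hat\mu-\tilde\tau A_i-\hat c^\top X_i$ and
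\[
G_{-i}=\Bigl(I+\frac\lambda d\sum_{j\in\mathcal I\setminus\{i\}}X_jX_j^\top\Bigr)^{-1},\qquad
\hat b_{-i}=\frac\lambda dG_{-i}\sum_{j\in\mathcal I\setminus\{i\}}X_jr_j.
\]
\STATE \textbf{Return:} $\hat\tau_\lambda=\tilde\tau+n_1^{-1}\sum_{i\in\mathcal I}\omega_i(r_i-X_i^\top\hat b_{-i})$.
\end{algorithmic}
\end{algorithm}

The validity of this estimator requires neither a linear model nor any comparable EC.

\begin{proposition}[Validity]\label{prop-valid}
Under Assumption \ref{as-rct}(a) and finite second moments of $\{X,Y(0),Y(1)\}$, we have $\E\hat\tau_\lambda=\tau$ for every $\lambda\ge0$.

Suppose also that $\E Y(0)^4$, $\E Y(1)^4$, and $\sup_{\|v\|=1}\E(v^\top X)^4$ are bounded, and that $\E\,\mathrm{Var}\{Y(0)\mid X\}$ is bounded away from zero. If $\hat s^2$ is the sample variance of $\{\omega_ir_i:i\in\mathcal I\}$, then $\sqrt{n_1}(\hat\tau_0-\tau)/\hat s\xrightarrow{d}N(0,1)$, uniformly over the distribution of the ECs.
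\end{proposition}

\subsection{The Exact Minimax MSE}

We now let $d,N,\alpha$, and $\cB$ vary with $n$.

\begin{condition}\label{cond}
As $n\to\infty$: (a) $d/n\to\gamma\in(0,\infty]$ and $N/d\to\infty$; (b) $0<\alpha\le\bar\alpha$; (c) $\log N+\log|\cB_n|\le n^{o(1)}$.
\end{condition}

The ratio $N/d$ may diverge arbitrarily slowly. Part (c) permits any polynomial number of ECs.

\begin{theorem}[Exact minimax MSE]\label{thm-main}
Let $\rho=\min(B,\rho_\cE)$, with $\rho_\cE$ as in \eqref{eq-rho}. Under Condition \ref{cond},
\begin{equation}\label{eq-main}
np(1-p)\,\fR=\sigma^2+\{1+o(1)\}\,Q_\gamma(\rho).
\end{equation}

(a) The worst-case MSE of $\hat\tau_\lambda$ with $\lambda=\rho^2/\sigma^2$ satisfies \eqref{eq-main}. If $\gamma=\infty$ or $\rho\to0$, so does that of $\hat\tau_0$, which uses no knowledge of $\alpha$, $\sigma$, or $f$.

(b) Equation \eqref{eq-main} remains true in the submodel where the ECs are independent and identically distributed, $(\mu_\cE,\beta_\cE)=(\mu,\beta)$, $\varepsilon$ is Gaussian, and all covariates in both datasets follow any one known regular distribution.
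\end{theorem}

The error in \eqref{eq-main} is relative to $Q_\gamma(\rho)$. The theorem therefore identifies the second-order term when $\rho\to0$, as happens for every fixed $\alpha$. By part (b), calibration, contaminated covariates, and unknown covariate distributions carry no cost even at this order. If $f$ is the $N(0,\sigma^2)$ density, the comparable ECs in part (b) have exactly the distribution of the RCT controls.

The same radius governs estimation of the outcome model.

\begin{corollary}\label{cor-beta}
Under Condition \ref{cond} with $\gamma=\infty$, the minimax value of $\E\|\hat\beta-\beta\|^2$ over the same class of distributions is $\{1+o(1)\}\rho^2$. It is attained by $\hat c$.
\end{corollary}

\section{Borrowing Behavior in Three Examples}\label{sec-examples}

Condition \ref{cond} is assumed throughout this section.

\begin{example}[A fixed comparable fraction]\label{ex-fixed}
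Let $f$ be the $N(0,\sigma^2)$ density, and fix $\alpha\in(0,1)$. Then
\[
\fR=\frac{\sigma^2}{np(1-p)}\left[1+\{1+o(1)\}\frac{\pi(1-\alpha)^2}{4\alpha^2\log(N/d)}\right].
\]
Any fixed positive fraction of comparable ECs restores the efficiency bound, whatever the values of $B$ and $\gamma$. The quality of the pool matters much more than its size. Halving the odds $(1-\alpha)/\alpha$ reduces the excess variance as much as raising $N/d$ to the fourth power.
\end{example}

\begin{example}[Scarce comparable ECs]\label{ex-phase}
Algorithm \ref{alg-ate} with $\cL^+=\{0\}$ uses no ECs, and the proof of Theorem \ref{thm-main} shows that it attains \eqref{eq-main} with $\rho=B$. The lower bound, applied with sufficiently small $\alpha$, shows that this is the RCT-only minimax MSE. Now suppose
\[
2Bf(0)\,\alpha\sqrt{2\log(N/d)}\to x\in[0,\infty].
\]
Then $np(1-p)\fR\to\sigma^2+Q_\gamma\{B\min(1,1/x)\}$. The ECs give no first-order gain if $x\le1$ and a partial gain if $1<x<\infty$. They restore the efficiency bound exactly when $x=\infty$.
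\end{example}

\begin{example}[No exchangeable ECs]
Suppose the comparable ECs have $N(0,\sigma_\cE^2)$ errors, their own intercept, and slopes that differ from $\beta$ in at most $s=n^{o(1)}$ unknown coordinates. One can take $\log|\cB_n|\le Cs\log(dn)$, so Theorem \ref{thm-main} applies. The formula in Example \ref{ex-fixed} holds with its second term multiplied by $\sigma_\cE^2/\sigma^2$. Thus, as \citet{yang2026} proposed, calibration can make systematically different ECs useful. The gain comes through the outcome model.
\end{example}

\section{Conclusion}\label{sec-conclusion}

We have determined the exact asymptotic benefit of an external pool in which an unknown subset of patients is comparable. Such a pool cannot take the place of randomized controls uniformly over the model. It can supply an outcome model that the trial is too small to learn, and the radius \eqref{eq-rho} measures how well it can do so.

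The optimality result assumes a linear model, an additive treatment effect, and independent standardized covariates. Algorithm \ref{alg-list} establishes attainability and is not a practical procedure. It searches over subsets of an exponentially large net, and its tuning constants were chosen for the proof. We make no finite-sample claims for it. The statistical query lower bounds of \citet{diakonikolas2026} suggest that efficient algorithms may face a larger radius. Determining that radius, and treating binary and survival outcomes, remain open problems.

\begin{thebibliography}{99}
\small
\bibitem[Appel and Kosoy(2025)]{appel2025} Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. \emph{Conference on Learning Theory}.
\bibitem[Armstrong et al.(2025)]{armstrong2025} Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica}, 93.
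\bibitem[Austin(2018)]{austin2018} Austin, T. (2018). Measure concentration and the weak Pinsker property. \emph{Publications Math\'ematiques de l'IH\'ES}, 128, 1--119.
\bibitem[Bai and Silverstein(2010)]{bai2010} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Charikar et al.(2017)]{charikar2017} Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. \emph{Symposium on Theory of Computing}.
\bibitem[Chen et al.(2021)]{chen2021} Chen, S., Zhang, B., and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
\bibitem[Chen et al.(2025)]{chen2025} Chen, Z., Compton, S., Kane, D., and Li, J. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.
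\bibitem[Diakonikolas et al.(2026)]{diakonikolas2026} Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[Dicker(2016)]{dicker2016} Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22, 1--37.
\bibitem[Eldan(2020)]{eldan2020} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 737--755.
\bibitem[Gagnon-Bartsch et al.(2023)]{gagnon2023} Gagnon-Bartsch, J. A., Sales, A. C., Wu, E., et al. (2023). Precise unbiased estimation in randomized experiments using auxiliary observational data. \emph{Journal of Causal Inference}, 11.
\bibitem[Gao(2020)]{gao2020} Gao, Chao (2020). Robust regression via multivariate regression depth. \emph{Bernoulli}, 26, 1139--1170.
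\bibitem[Gao et al.(2025)]{gao2025} Gao, Chenyin, Yang, S., Shan, M., Ye, W., Lipkovich, I., and Faries, D. (2025). Improving randomized controlled trial analysis via data-adaptive borrowing. \emph{Biometrika}, 112, asae069.
\bibitem[Gill and Levit(1995)]{gill1995} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
\bibitem[Karmalkar et al.(2019)]{karmalkar2019} Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Kopp-Schneider et al.(2020)]{kopp2020} Kopp-Schneider, A., Calderazzo, S., and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal}, 62, 361--374.
\bibitem[Li et al.(2023)]{li2023} Li, X., Miao, W., Lu, F., and Zhou, X.-H. (2023). Improving efficiency of inference in clinical trials with external control data. \emph{Biometrics}, 79, 394--403.
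\bibitem[Pocock(1976)]{pocock1976} Pocock, S. J. (1976). The combination of randomized and historical controls in clinical trials. \emph{Journal of Chronic Diseases}, 29, 175--188.
\bibitem[Schuler et al.(2022)]{schuler2022} Schuler, A., Walsh, D., Hall, D., Walsh, J., and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. \emph{International Journal of Biostatistics}, 18, 329--356.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vovk et al.(2005)]{vovk2005} Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. \emph{Artificial Intelligence and Statistics}.
\bibitem[Wager et al.(2016)]{wager2016} Wager, S., Du, W., Taylor, J., and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences}, 113, 12673--12678.
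\bibitem[Wu and Gagnon-Bartsch(2018)]{wu2018} Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42, 458--488.
\bibitem[Yang et al.(2026)]{yang2026} Yang, Q., Li, J., Wu, P., and Yang, S. (2026). Improving treatment effect estimation in trials through adaptive borrowing of external controls. arXiv:2604.13973.
\bibitem[Yao and Yin(2026)]{yao2026} Yao, Z. and Yin, G. (2026). Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.
\bibitem[Zhu et al.(2025)]{zhu2025} Zhu, K., Yang, S., and Wang, X. (2025). Enhancing statistical validity and power in hybrid controlled trials: A randomization inference approach with conformal selective borrowing. \emph{International Conference on Machine Learning}.
\end{thebibliography}

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
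\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

We use two standard facts \citep[Chapter 2]{vershynin2018}. If $X$ is regular, then $v^\top X$ has sub-Gaussian norm at most $C\|v\|$. By Bernstein's inequality, an average of $m$ squares of independent variables with bounded sub-Gaussian norms deviates from its mean by more than $x\le1$ with probability at most $2\exp(-c_0mx^2)$.

\section{Auxiliary Lemmas}

Maximizing over $z$ shows that, for $|s|\le t$ and large $L$,
\begin{equation}\label{eq-M}
k(z,s)\le h^{-1}\exp\left\{\frac{t^2}{2(1-h^2)}\right\}\le M:=3L^{-8}N/d.
\end{equation}

\begin{lemma}\label{lem-kernel}
Let $X$ be regular, let $u$ be a unit vector with $\|u\|_\infty\le\zeta:=L^{-12}$, and let $|s|\le t$. Put $k_1=k(u^\top X,s)$.

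(a) We have $|\E k_1-1|\le C/L$ and $\E\{(u^\top X-s)^2k_1\}\le CL^{-4}$. For every $b\in\mathbb R^d$, we have $\E(|b^\top X|k_1)\le CL^3\|b\|$.

(b) Let $(u',s')$ satisfy the same conditions, with $|u^\top u'|\le\zeta$, and put $k_2=k(u'^\top X,s')$. Then $|\E k_1k_2-1|\le C/L$.
\end{lemma}

\begin{proof}
Let $\psi=\phi_h/\phi_1$, so that
\[
k(z,s)=e^{sz-s^2/2}\psi(z-s),\qquad \psi(z)=h^{-1}\exp\{-(h^{-2}-1)z^2/2\}.
\]
For $V_0\sim N(0,1)$, we have $\E\psi(V_0)=1$ and $\E V_0^2\psi(V_0)=h^2$. Also $\|\psi^{(j)}\|_\infty\le Ch^{-1-j}$ for $0\le j\le3$.

\emph{First}, we change measure. Let $\Lambda_l$ be the cumulant generating function of the $l$th coordinate of $X$. On $[-1,1]$, its third derivative and the third absolute central moment of the corresponding tilted distribution are bounded by $C$. Hence
\[
\Lambda_l(z)=z^2/2+O(|z|^3),\qquad \Lambda_l'(z)=z+O(z^2),\qquad \Lambda_l''(z)=1+O(|z|).
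\]
For part (b), let $v=su+s'u'$. Then $\|v\|\le2t$ and $\|v\|_\infty\le2t\zeta\le1$. Let $\tilde\E$ denote expectation after tilting by $\exp\{v^\top X-\sum_l\Lambda_l(v_l)\}$, which preserves independence of the coordinates. Since $\sum_l\Lambda_l(v_l)=(s^2+s'^2)/2+O(t^3\zeta)$,
\[
\E k_1k_2=e^{O(t^3\zeta)}\,\tilde\E\{\psi(V_1)\psi(V_2)\},\qquad V=(u^\top X-s,\ u'^\top X-s').
\]

\emph{Second}, we compare with a Gaussian vector. Under the tilt, $V$ has mean $O(t^2\zeta)$ and covariance $I_2+O(t\zeta)$. Its independent summands have third absolute central moments with sum at most $C\zeta$. Suppose the derivatives of $\Psi$ of orders one to three are bounded by $J$. Replacing the summands one at a time by Gaussian vectors with the same means and covariances changes $\tilde\E\Psi(V)$ by at most $CJ\zeta$, by Taylor's theorem. Changing the Gaussian mean to zero and the covariance to $I_2$ costs at most $CJt^2\zeta$. Thus
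\begin{equation}\label{eq-lind}
|\tilde\E\Psi(V)-\E\Psi\{N(0,I_2)\}|\le CJt^2\zeta\le CJL^{-11}.
\end{equation}
For $\Psi(z_1,z_2)=\psi(z_1)\psi(z_2)$ we can take $J=Ch^{-5}=CL^{10}$. This proves (b).

\emph{Finally}, for (a), use $v=su$ and the one-dimensional version of \eqref{eq-lind}. The functions $\psi(z)$ and $z^2\psi(z)$ admit $J=CL^8$ and $J=CL^4$, respectively, which gives the first two bounds. Under this tilt, $b^\top X$ has absolute mean at most $Ct\|b\|$ and variance at most $C\|b\|^2$. Since $\psi\le L^2$, the third bound follows.
\end{proof}

The next lemma is a form of the Marchenko--Pastur law; see \citet{bai2010}. We include the usual resolvent argument to cover coordinates with different distributions.

\begin{lemma}\label{lem-mp}
Let $X_1,\dots,X_n$ be independent copies of a regular vector. Put $\Sigma=d^{-1}\sum_iX_iX_i^\top$ and $G=(I+\lambda\Sigma)^{-1}$. If $d/n\to\gamma\in(0,\infty)$ and $\lambda\to\lambda_0\in(0,\infty)$, then, uniformly over unit vectors $u$ and regular distributions,
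\[
u^\top\E(G)u\to g_\gamma(\lambda_0),\qquad u^\top\E(\Sigma G^2)u\to-g_\gamma'(\lambda_0).
\]
\end{lemma}

\begin{proof}
Take any sequence of unit vectors and regular distributions. Let $G_{-i}$ omit $X_i$, and put $\bar g=\E\tr G/d$. The Sherman--Morrison formula gives
\[
0\le\tr(G_{-i}-G)\le1,\qquad 0\le u^\top\E(G_{-i}-G)u\le\lambda/d.
\]
By the Efron--Stein inequality, $\mathrm{Var}(\tr G/d)\le Cn/d^2$. Given $G_{-i}$, the quadratic form $X_i^\top G_{-i}X_i/d$ has mean $\tr G_{-i}/d$ and variance at most $C/d$. Its difference from $\bar g$ therefore tends to zero in $L_2$.

The identity $I=G+\lambda G\Sigma$ yields
\[
1=u^\top Gu+\frac\lambda d\sum_i\frac{(u^\top G_{-i}X_i)(X_i^\top u)}{1+\lambda X_i^\top G_{-i}X_i/d}.
\]
Each numerator has bounded second moment and mean $u^\top\E(G_{-i})u$, and each denominator is at least one. Taking expectations,
\[
1=u^\top\E(G)u\left\{1+\frac{\lambda}{\gamma(1+\lambda\bar g)}\right\}+o(1),
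\]
uniformly in $u$. Averaging over an orthonormal basis shows that $\bar g\to g_\gamma(\lambda_0)$, and the first limit follows. The functions $\lambda\mapsto u^\top\E(G)u$ are convex and converge to the smooth function $g_\gamma$. Their derivatives $-u^\top\E(\Sigma G^2)u$ therefore converge locally uniformly on $(0,\infty)$.
\end{proof}

\section{Technical Proofs}

\subsection{Proof of Proposition \ref{prop-floor}}

We use the directional van Trees inequality \citep{gill1995}. Consider a fixed direction in the parameter space along which the target has derivative one. Suppose the joint density of parameters and data is absolutely continuous along this direction and vanishes at the boundary. Let $\mathcal S$ be the directional derivative of its logarithm. For a bounded estimator, integration by parts gives $\E\{(\hat\tau-\tau)\mathcal S\}=1$, and hence
\begin{equation}\label{eq-vt}
\E(\hat\tau-\tau)^2\ge1/\E\mathcal S^2.
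\end{equation}
Here $\E\mathcal S^2$ is the information of the prior plus the prior-averaged information of each independent observation. We apply \eqref{eq-vt} conditionally on the RCT covariates and assignments, and then use Jensen's inequality. Estimators may be truncated to $[-B,B]$ without increasing their worst-case MSE.

Take $\beta=0$ and Gaussian $\varepsilon$. Let $b_0=\min(B,T)$, and give $\mu$ and $\tau$ independent priors with density
\begin{equation}\label{eq-cos}
b_0^{-1}\cos^2\{\pi z/(2b_0)\},\qquad |z|\le b_0,
\end{equation}
whose information is $\pi^2/b_0^2$. Let the ECs have regular covariates and independent outcomes drawn from $\bar f$. By \eqref{eq-envelope}, Assumption \ref{as-ec} holds with $(\mu_\cE,\beta_\cE)=(\mu,0)$, and the ECs carry no information. In the direction $(-p,1)$ for $(\mu,\tau)$, the total information is at most $\sum_i(A_i-p)^2/\sigma^2+2\pi^2/b_0^2$. Taking its expectation proves the claim. \hfill$\Box$

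\subsection{Proof of Lemma \ref{lem-cells}}

Let $S$ maximize \eqref{eq-peel}, and put $c=c(S)$. This point is in the convex hull of the slope vectors, so $\|c\|\le B$. For a unit vector $v$ and $x>0$, let $S'=\{(m,b)\in S:v^\top(b-c)\ge x\}$. On $S'$,
\[
\|b-c-xv\|^2\le\rad(S)^2-x^2.
\]
If $S'$ is nonempty, then $\rad(S')^2\le\rad(S)^2-x^2$. The optimality of $S$ gives
\[
w(S')\le e^{-\kappa x^2}w(S).
\]
At $x=L^{-13}$, the factor is $N^{-3}$. Applying this to the $2d$ signed coordinate vectors shows that $w(D)\ge(1-2dN^{-3})w(S)\ge w(S)/2$. Applying it to $\pm v$ then gives the stated tail bound.

Comparison with $U$ in \eqref{eq-peel} gives $w(S)\ge e^{-\kappa B^2}w(U)$. Each cell thus removes at least a fraction $e^{-\kappa B^2}/2$ of the remaining weight. A nonempty remainder has weight at least $\min_\theta w(\theta)$, which bounds the number of cells. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem-score}}

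Let $D$ be the cell of $\theta^\circ$, and put $u=(b^\circ-c)/a$. By the definition of a cell, $\|u\|_\infty\le L^{-12}$. For each $x$, change variables from $y$ to $r=y-m^\circ-c^\top x$. With $r$ fixed,
\[
\ell_{\theta^\circ}=k(u^\top x,s),\qquad s=[r/a]_t.
\]
Similarly, each nonzero $\ell_{\theta'}$ with $\theta'=(m',b')\in D$ equals $k(u'^\top x,s')$. Here $a'=\|b'-c\|$, $u'=(b'-c)/a'$, and $s'=[(r+m^\circ-m')/a']_t$. Neither $s$ nor $s'$ depends on $x$.

Put $k_1=k(u^\top X,s)$ and
\[
\Delta=a(u^\top X-s)+(\beta_\cE-b^\circ)^\top X+\mu_\cE-m^\circ.
\]
By Tonelli's theorem, $\E_{P_\cE}H_{\theta^\circ}=\int J(r)\,dr$, where
\begin{equation}\label{eq-cs}
J(r)=\E\,\frac{k_1f(r-as-\Delta)}{\bar\ell_D+1/L}
\ \ge\ \frac{\bigl[\E\{k_1\sqrt{f(r-as-\Delta)}\}\bigr]^2}{\E\{k_1(\bar\ell_D+1/L)\}}.
\end{equation}
The expectations are over $X$ with $r$ fixed, and the inequality is Cauchy--Schwarz.

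\emph{First}, consider the denominator. Every $u'$ above satisfies $\|u'\|_\infty\le L^{-12}$. By Lemma \ref{lem-cells}, those with $|u^\top u'|>L^{-12}$ have relative weight at most $4N^{-3}$. Their contribution is at most $4N^{-3}M^2\le4/N$ by \eqref{eq-M}. Lemma \ref{lem-kernel}(b) applies to the others. Hence the denominator is at most $1+C/L$.

\emph{Second}, consider the numerator. Since $a\le2B$, Lemma \ref{lem-kernel}(a) gives $\E(k_1|\Delta|)\le CL^{-2}$, and thus $\E(k_1|\Delta|^{1/2})\le C/L$. Finite Fisher information implies
\[
|\sqrt{f(y)}-\sqrt{f(y')}|\le\tfrac12\{I(f)|y-y'|\}^{1/2}.
\]
The expectation in the numerator is therefore at least $\sqrt{f(r-as)}-C/L$. Since $f$ is bounded, \eqref{eq-cs} gives $J(r)\ge f(r-as)-C/L$ for every $r$.

\emph{Finally}, $as=[r]_{at}$ and $J\ge0$. Integrating over $|r|\le at+t$ yields
\[
\int J(r)\,dr\ge2atf(0)+\int_{-t}^tf(y)\,dy-Ct/L,
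\]
which is the assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-list}}

By \eqref{eq-budget}, the total weight never exceeds one. For large $L$ we have $\eta\le1/2$, so every weight stays above $2^{-N}/|\Theta|$. Lemma \ref{lem-cells} gives
\[
|\cL|\le N\{1+2e^{\kappa B^2}(N+\log|\Theta|)\},
\]
which implies the size bound.

Let $F_j$ be the event that, in each of the first $j$ partitions, $b^\circ$ is farther than $(1+\delta/2)\rho_\cE$ from the center of its cell. This event is determined by $Z_1,\dots,Z_{j-1}$. Write $H_j=H_{\theta^\circ}(Z_j)$ for the score at step $j$. Since $\alpha\le\bar\alpha$, we have $\rho_\cE\ge c_0L^{-1/2}\ge1/L$. On $F_j$, Assumption \ref{as-ec}(b), Lemma \ref{lem-score}, and $H_j\ge0$ give
\[
\E(H_j\mid Z_1,\dots,Z_{j-1})\ge\alpha_j\Gamma,\qquad
\Gamma=1+2(1+\delta/2)\rho_\cE tf(0)-\epsilon_L.
\]
Put $\delta'=(1-\bar\alpha)\delta/8$. For large $L$,
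\begin{equation}\label{eq-drift}
\alpha\Gamma\ge\alpha+(1-\alpha)(1+\delta/2)\frac{t}{\sqrt{2L}}-\epsilon_L\ge1+2\delta'.
\end{equation}

Let $x_j=\eta(H_j-1)\ge-1/2$. By \eqref{eq-M}, $\eta H_j\le\eta LM=3L^{-4}$. Therefore
\[
\frac1{1+x_j}\le1-x_j+2x_j^2\le1+\eta(1+2\eta)-\eta(1-6L^{-4})H_j.
\]
On $F_j$, the conditional expectation of the left side is at most
\[
\exp\{\eta(1+2\eta)-\eta(1-6L^{-4})\alpha_j\Gamma\}.
\]
The events $F_j$ decrease, so successive conditioning and \eqref{eq-drift} give, for large $L$,
\[
\E\Bigl\{1_{F_N}\prod_{j=1}^N(1+x_j)^{-1}\Bigr\}\le e^{-\delta'N\eta}=e^{-\delta'dL^3}.
\]
On the other hand, $\prod_j(1+x_j)=w_N(\theta^\circ)/w_0(\theta^\circ)\le|\Theta|$. Thus
\[
\P(F_N)\le\exp(Cd\log L-\delta'dL^3)\le e^{-d}.
\]
Outside $F_N$, some recorded center is within $(1+\delta/2)\rho_\cE+L^{-5}\le(1+\delta)\rho_\cE$ of $\beta_\cE$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop-valid}}

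Condition on the ECs and the pilot sample. The selected parameters are bounded, with $\|\hat c\|\le3B$. Randomization gives $\E(\omega_ir_i)=\tau-\tilde\tau$. Since $A_i$ is independent of $(X_i,\hat b_{-i})$, we also have $\E(\omega_iX_i^\top\hat b_{-i})=0$. This proves unbiasedness.

For $\lambda=0$, the estimator is conditionally an average of independent and identically distributed terms. Their fourth moments are uniformly bounded. Conditioning further on $(X_i,A_i)$ shows that their variance is at least $\E\,\mathrm{Var}\{Y(0)\mid X\}/(1-p)$. The Berry--Esseen theorem, with Chebyshev's inequality for $\hat s^2$, gives the uniform normal limit. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-main}: Upper Bound}

Put $\lambda_\rho=\rho^2/\sigma^2$. Condition \ref{cond} gives $c_0/L\le\lambda_\rho\le C$ and $L\le n^{o(1)}$. Every negative power of $n$ is therefore $o(\rho^2)$. For both bounds, passing to subsequences reduces the problem to two cases:
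\begin{enumerate}
\item[(i)] $\lambda_\rho n/d\to0$, in which case $Q_\gamma(\rho)\sim\rho^2$;
\item[(ii)] $\gamma<\infty$ and $\lambda_\rho\to\lambda_0>0$.
\end{enumerate}
Take $\lambda=\lambda_\rho$, or alternatively $\lambda=0$ in case (i). All bounds below are uniform over the model.

\emph{First}, we analyze the pilot sample. The population loss of $(m,\tau',c)$ is
\[
\sigma^2+\|\beta-c\|^2+\E\{\mu-m+(\tau-\tau')A\}^2.
\]
Given the ECs, there are at most $\exp(n^{o(1)})$ candidates, by Theorem \ref{thm-list} and Condition \ref{cond}(c). Bernstein's inequality shows that all average pilot losses are within $n^{-1/5}$ of their population values, except with probability $\exp(-c_0n^{1/10})$. Write
\[
b^*=\beta-\hat c,\qquad \bar e=|\mu-\hat\mu|+|\tau-\tilde\tau|.
\]
The candidate set is a product, and the population loss is additive in $c$ and $(m,\tau')$. On the event above,
\[
\|b^*\|^2\le\min_{c\in\cL^+}\|\beta-c\|^2+2n^{-1/5},\qquad \bar e^2\le Cn^{-1/5}.
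\]
For any fixed $\delta>0$, Theorem \ref{thm-list} bounds the minimum distance by $\min\{B,(1+\delta)\rho_\cE+1/n\}$, except with probability $e^{-d}$. Both $b^*$ and $\bar e$ are always bounded. Hence
\begin{equation}\label{eq-pilot}
\E\|b^*\|^2\le\{1+o(1)\}\rho^2,\qquad \E\bar e^2\le Cn^{-1/5}.
\end{equation}

\emph{Second}, we decompose the error, conditionally on the ECs and the pilot sample. Write $r_i=r_i^0+e_i$, where
\[
r_i^0=X_i^\top b^*+\sigma\varepsilon_i,\qquad e_i=\mu-\hat\mu+(\tau-\tilde\tau)A_i.
\]
Let $\hat b^0_{-i}$ be the ridge estimate computed from the $r_j^0$, and put $q_{ij}=\lambda X_i^\top G_{-i}X_j/d$. Then $\hat\tau_\lambda-\tau=U_1+U_2-U_3$, where, with sums over $\mathcal I$,
\[
U_1=\frac1{n_1}\sum_i\omega_i(r_i^0-X_i^\top\hat b^0_{-i}),\quad
U_2=\frac1{n_1}\sum_i\omega_ie_i-(\tau-\tilde\tau),\quad
U_3=\frac1{n_1}\sum_{i\ne j}\omega_iq_{ij}e_j.
\]
The term $U_2$ is a centered average, so $\E U_2^2\le C\bar e^2/n$. Each $e_j$ is an affine function of $\omega_j$ with coefficients bounded by $\bar e$. It follows that
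\[
\E U_3^2\le\frac{C\bar e^2}{n^2}\sum_i\E\Bigl\{\Bigl(\sum_{j\ne i}q_{ij}\Bigr)^2+\sum_{j\ne i}q_{ij}^2\Bigr\}
\le\frac{C\bar e^2}{n}\cdot\frac{\lambda^2n}{d}.
\]
The last step integrates over $X_i$ first and uses $\|G_{-i}\|_{\rm op}\le1$. By \eqref{eq-pilot}, the unconditional second moment of $U_2-U_3$ is $O(n^{-6/5})$.

\emph{Third}, we evaluate $U_1$. Its residuals do not depend on the assignments in $\mathcal I$, so conditionally
\[
n_1p(1-p)\E U_1^2=\sigma^2+\E\|\hat b^0_{-i}-b^*\|^2
=\sigma^2+b^{*\top}\E(G^2)b^*+\frac{\sigma^2\lambda^2}{d}\E\tr(\Sigma G^2).
\]
Here $\Sigma$ and $G$ are formed as in Lemma \ref{lem-mp} from $n_1-1$ observations. In case (i), the last two terms sum to at most
\[
\|b^*\|^2+\sigma^2\lambda^2n/d=\|b^*\|^2+o(\rho^2).
\]
In case (ii), Lemma \ref{lem-mp} and $G^2=G-\lambda\Sigma G^2$ show that they sum to
\[
\|b^*\|^2\{g_\gamma(\lambda)+\lambda g_\gamma'(\lambda)\}-\sigma^2\lambda^2g_\gamma'(\lambda)+o(1).
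\]
The coefficient of $\|b^*\|^2$ is nonnegative, and $\sigma^2\lambda=\rho^2$. In both cases, \eqref{eq-pilot} gives the unconditional bound
\[
n_1p(1-p)\E U_1^2\le\sigma^2+\{1+o(1)\}Q_\gamma(\rho).
\]
The cross term with $U_2-U_3$ is $O(n^{-11/10})$ by Cauchy--Schwarz, and $n/n_1=1+O(n^{-1/2})$. Both effects are negligible relative to $\rho^2/n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-main}: Lower Bound}\label{sec-lower}

Fix a regular covariate distribution $P_X$ and $\delta\in(0,1/4)$. Constants in this subsection may depend on $\delta$. Put
\[
T'=(1-\delta)T,\qquad \rho'=(1-2\delta)\rho,\qquad \lambda=\rho'^2/\sigma^2.
\]

\emph{First}, we construct the submodel. Let the RCT have $X\sim P_X$ and Gaussian errors. Generate the ECs independently by
\begin{equation}\label{eq-hard}
X\sim P_X,\qquad Y=\beta^\top X-[\beta^\top X]_{T'}+\xi',\qquad \xi'\sim\bar f\text{ independent of }X.
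\end{equation}
If $|\mu|\le\delta T$, then $|\mu+[\beta^\top x]_{T'}|\le T$. By \eqref{eq-envelope},
\[
\bar f(y-\beta^\top x+[\beta^\top x]_{T'})\ge\alpha f(y-\mu-\beta^\top x).
\]
Thus, for parameters within the bounds of Assumption \ref{as-rct}, Assumption \ref{as-ec} holds with $(\mu_\cE,\beta_\cE)=(\mu,\beta)$. The distribution \eqref{eq-hard} does not involve $\mu$ or $\tau$.

Give $\mu$ and $\tau$ the prior \eqref{eq-cos} with $b_0=\min(B,\delta T)\ge c_0$, and let $\beta\sim N(0,\rho'^2I/d)$, all independently. The event $\|\beta\|>B$ has probability at most $e^{-c_0d}$. For estimators with values in $[-B,B]$, it contributes at most $4B^2e^{-c_0d}=o(\rho^2/n)$ to the Bayes risk. It therefore suffices to bound that risk from below.

\emph{Second}, we bound the information in the ECs. The location information of $\bar f$ is $\alpha I(f)$. The prior-averaged information of the ECs in a direction $v$ for $\beta$ is consequently
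\[
\mathcal J(v)=N\alpha I(f)\,\E\bigl[(v^\top X)^21\{|\beta^\top X|>T'\}\bigr].
\]
Given $X$, we have $\beta^\top X\sim N(0,\rho'^2\|X\|^2/d)$. Since $\rho\le T/\sqrt{2L}$, we have $T'/\rho'\ge(1+\delta)\sqrt{2L}$. Using $L=o(d)$ and Bernstein's inequality,
\[
\P(|\beta^\top X|>T')\le2e^{-(1+\delta)L}+\P\{\|X\|^2>(1+\delta)d\}\le3e^{-(1+\delta)L}
\]
for large $n$. H\"older's inequality with a sufficiently high moment of $v^\top X$ gives
\begin{equation}\label{eq-ecinfo}
\mathcal J(v)\le CN\|v\|^2e^{-(1+\delta/2)L}=Ce^{-\delta L/2}d\|v\|^2.
\end{equation}

\emph{Third}, we choose the direction. Let $\mathbf X$ be the $n\times d$ matrix of RCT covariates, and define
\[
\mathbf a=(A_i-p)_{i\le n},\qquad \mathbf K=\mathbf X\mathbf X^\top/d,\qquad
W=(I+\lambda\mathbf K)^{-1},\qquad v=\frac\lambda d\mathbf X^\top W\mathbf a.
\]
Conditionally on $(\mathbf X,\mathbf a)$, apply \eqref{eq-vt} in the direction $(-p,1,-v)$ for $(\mu,\tau,\beta)$. Absolute continuity holds because the location in \eqref{eq-hard} is piecewise linear along this direction.

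The mean vector of the RCT outcomes has derivative $\mathbf a-\mathbf Xv=W\mathbf a$. These outcomes and the prior of $\beta$ together contribute information
\[
\frac{\|W\mathbf a\|^2}{\sigma^2}+\frac{d\|v\|^2}{\rho'^2}
=\frac{\mathbf a^\top(W^2+\lambda W\mathbf KW)\mathbf a}{\sigma^2}=\frac{\mathbf a^\top W\mathbf a}{\sigma^2}.
\]
The priors of $\mu$ and $\tau$ contribute at most $C$. Moreover,
\[
\E(d\|v\|^2)=\lambda^2p(1-p)\E\tr(W\mathbf KW)\le\lambda^2n,
\]
so \eqref{eq-ecinfo} gives $\E\mathcal J(v)=o(n\lambda)$. The expected total information is therefore at most
\begin{equation}\label{eq-total}
\frac{p(1-p)}{\sigma^2}\E\tr W+o(n\lambda).
\end{equation}

\emph{Finally}, we evaluate the trace. In case (ii), $\tr W=n-d+\tr G$, with $G$ formed from all $n$ covariate vectors. Lemma \ref{lem-mp} and \eqref{eq-g} give
\[
\frac{\E\tr W}{n}=1-\gamma\{1-g_\gamma(\lambda)\}+o(1)=\frac1{1+\lambda g_\gamma(\lambda)}+o(1).
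\]
In case (i), direct calculation gives $\E\tr\mathbf K=n$ and $\E\tr\mathbf K^2\le n\{1+(n+C)/d\}$. Applying Cauchy--Schwarz to the eigenvalues,
\[
\E\tr(\mathbf KW)\ge\frac{(\E\tr\mathbf K)^2}{\E\tr(\mathbf K+\lambda\mathbf K^2)}\ge\frac{n}{1+\lambda+o(1)}.
\]
Since $W=I-\lambda\mathbf KW$ and $g_\gamma\le1$, both cases give
\[
\E\tr W/n\le\{1+\lambda g_\gamma(\lambda)\}^{-1}+o(\lambda).
\]
Substitution in \eqref{eq-total} and \eqref{eq-vt} yields
\[
np(1-p)\fR\ge\sigma^2+Q_\gamma(\rho')-o(\rho^2).
\]
Because $g_\gamma$ is nonincreasing, $Q_\gamma(\rho')\ge(1-2\delta)^2Q_\gamma(\rho)$. Also $Q_\gamma(\rho)\ge\rho^2g_\gamma(B^2/\sigma^2)$. Letting $\delta\downarrow0$ proves the lower bound. The construction lies in the submodel of part (b), so together with the upper bound this proves all assertions. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor-beta}}

The upper bound is \eqref{eq-pilot}. For the lower bound, use the submodel and prior of Section \ref{sec-lower}, and apply the van Trees inequality to each coordinate of $\beta$. By \eqref{eq-ecinfo} and $n/d\to0$, the information in each coordinate direction is at most
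\[
\frac n{\sigma^2}+\frac d{\rho'^2}+Ce^{-\delta L/2}d=\{1+o(1)\}\frac d{\rho'^2}.
\]
Summing over coordinates gives Bayes risk at least $\{1-o(1)\}\rho'^2$. We may restrict to estimators with $\|\hat\beta\|\le B$. The event $\|\beta\|>B$ then contributes $O(e^{-c_0d})=o(\rho^2)$, by Cauchy--Schwarz. Letting $\delta\downarrow0$ completes the proof. \hfill$\Box$

\end{document}
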